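# Exponential lower bounds for the hybrid method for a finite family of mappings outside Hilbert spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Kangtunyakarn's hybrid method for finite families of nonspreading and nonexpansive mappings on $d$-dimensional convex subsets of an infinite-dimensional Banach space $X$. In a Hilbert space, the number of steps needed to reach a fixed residual is bounded independently of $d$. We prove that no other space has this property for all admissible parameters. If $X$ is uniformly convex but not Hilbert, then for suitable parameters and accuracy, depending only on $X$, the worst-case number of steps is $e^{\Theta(d)}$. If $X$ is not uniformly convex, then for suitable parameters and accuracy it is unbounded already for $d=2$. In $\ell^p$, $1<p<\infty$, $p\ne2$, an exponential lower bound holds for all admissible parameters, even when every mapping is zero.

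**Keywords:** nonspreading mapping; $S$-mapping; hybrid method; lower bound; characterization of Hilbert spaces

## 1 Introduction

Throughout, $X$ is a real Banach space and $C\subset X$ is nonempty, closed and convex. We call $X$ a Hilbert space only if its given norm comes from an inner product. The fixed point set of $T:C\to C$ is written $F(T)$. We say that $T$ is *nonexpansive* if it is $1$-Lipschitz, a *strict contraction* if its Lipschitz constant is less than $1$, and *nonspreading* if
$$2\|Tx-Ty\|^2\le\|Tx-y\|^2+\|x-Ty\|^2,\qquad x,y\in C.$$
In Hilbert spaces the last notion is that of Kohsaka and Takahashi [1]. Elsewhere it is also called *metrically nonspreading* [2]. We write $B(x,r)$ for a closed ball, $\operatorname{co}$ for the convex hull, and
$$D(x,y)=\{z:\|z-y\|\le\|z-x\|\},\qquad D^\circ(x,y)=\{z:\|z-y\|<\|z-x\|\}.$$

In 2008, Takahashi, Takeuchi and Kubota [3] approximated fixed points of nonexpansive mappings in Hilbert spaces by projecting onto decreasing intersections of the sets $D(x,y)$. In 2012, Kangtunyakarn [4] adapted this hybrid method to two finite families $\{T_i\}_{i=1}^N$ and $\{G_i\}_{i=1}^N$. Starting from $x_1\in C_1=C$, the scheme is
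$$\begin{cases}
y_n=\alpha_nx_n+\beta_nSx_n+\gamma_n\sum_{i=1}^N\delta_n^iG_ix_n,\\
C_{n+1}=C_n\cap D(x_n,y_n),\\
x_{n+1}\text{ is a point of }C_{n+1}\text{ nearest to }x_1,
\end{cases}\tag{1.1}$$
where $S$ is the $S$-mapping generated by $T_1,\dots,T_N$. We call an admissible choice of the numerical parameters a *control*; see Definitions 2.1 and 2.2.

**Theorem 1.1** (See [4]) *Let $X$ be a Hilbert space and let $T_i:C\to C$ be nonspreading. Let $G_i=P_C(I-\lambda A_i)$, where $P_C$ is the metric projection, $A_i:C\to X$ is $a_i$-inverse strongly monotone and $0<\lambda<2\min_ia_i$. If $\mathfrak F=\bigcap_iF(T_i)\cap\bigcap_iF(G_i)\neq\emptyset$, then for every control the sequence (1.1) converges strongly to $P_{\mathfrak F}x_1$.*

Here $G_i$ is nonexpansive, and $F(G_i)$ is the solution set of the variational inequality for $A_i$. Conversely, every strict contraction $G:C\to C$ has this form, with $A=I-G$ and $\lambda=1$. With nonexpansive mappings $G_i$, the scheme (1.1) makes sense in every Banach space. We ask how far beyond Hilbert spaces it remains efficient.

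It is classical that the sets $D(x,y)$ are all convex only in inner product spaces [5]. The usual Banach space versions of the hybrid method therefore use different sets; see [6, 7]. Nonconvexity alone, however, does not prevent convergence. We shall see that (1.1) converges on every finite-dimensional $C$ in a uniformly convex space. Nor does it make these sets useless for computation. Haslebacher, Lill, Schnider and Weber [8] combine them with centerpoints to approximate fixed points of $\ell^p$-contractions of a cube with polynomially many evaluations.

The closest lower bounds known to us are of two kinds. Pang [9] gives slowly convergent Euclidean examples for the related method of Haugazeau. Diakonikolas, Guzmán and Martínez-Rubio [10] prove a high-accuracy bound of order $d\log(1/\varepsilon)/\log d$ for all algorithms on $\ell^p$-nonexpansive mappings. We know of no published lower bound for (1.1) outside Hilbert spaces.

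We show that, among infinite-dimensional Banach spaces, only Hilbert spaces admit a dimension-free bound for (1.1) for every control. In every other such space, some control needs exponentially many steps to reach a fixed accuracy. This applies even to $E\oplus_2\ell^2$, where $E$ is a non-Euclidean plane whose norm is arbitrarily close to the Euclidean one.

The construction uses the finite family and the variable weights $\delta_n^i$ of [4]. Three initial steps break the relevant part of $C_n$ into exponentially many separated pieces, and each later step removes at most one of them. The mappings depend only on the distance from one point, a form suggested by Examples 2.3 and 2.10 of [4].

## 2 Preliminaries

We first fix the terminology and recall three known results.

**Definition 2.1** (See [11]) Let $T_1,\dots,T_N:C\to C$, and let $(\alpha_1^j,\alpha_2^j,\alpha_3^j)$, $1\le j\le N$, be triples of nonnegative numbers with sum $1$. The *$S$-mapping* is $S=U_N$, where
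$$U_0=I,\qquad U_j=\alpha_1^jT_jU_{j-1}+\alpha_2^jU_{j-1}+\alpha_3^jI.$$

**Definition 2.2** A *control* $\mathcal P$ consists of an integer $N\ge2$ and the following data:

- triples as above, all of whose entries are positive except possibly $\alpha_3^N$;
- sequences $\alpha_n,\beta_n,\gamma_n$ in a compact subinterval of $(0,1)$, with $\alpha_n+\beta_n+\gamma_n=1$;
- numbers $\delta_n^i>0$ with $\sum_i\delta_n^i=1$ and $\lim_n\delta_n^i\in(0,1)$.

A *problem* consists of $C$, nonspreading mappings $T_i:C\to C$, nonexpansive mappings $G_i:C\to C$, and a point $x_1\in C$ such that $\mathfrak F=\bigcap_iF(T_i)\cap\bigcap_iF(G_i)$ meets $B(x_1,1)$. A *run* is a sequence satisfying (1.1). The *residual* is
$$\operatorname{res}(x)=\max_{1\le i\le N}\max\{\|x-T_ix\|,\|x-G_ix\|\}.$$
We denote by $K_X(\mathcal P,d,\varepsilon)$ the supremum of $\inf\{n:\operatorname{res}(x_n)\le\varepsilon\}$ over all runs of all problems in $X$ with $\dim C\le d$.

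None of the mappings $T_i,G_i,U_j$ increases the distance to a point of $\mathfrak F$. Hence $\mathfrak F\subset C_n$. The sets $C_n$ are closed, so runs exist whenever $\dim C<\infty$. Since $x_m\in D(x_n,y_n)$ for $m>n$, every run satisfies
$$\|x_n-x_1\|\le\operatorname{dist}(x_1,\mathfrak F)\le1,\qquad \|x_n-y_n\|\le2\|x_n-x_m\|\quad(m>n).\tag{2.1}$$

**Lemma 2.1** (See [12]) *If $X$ is uniformly convex, there is a continuous strictly increasing function $\phi:[0,\infty)\to[0,\infty)$ with $\phi(0)=0$ such that*
$$\Big\|\frac{v+v'}2\Big\|^2\le\frac{\|v\|^2+\|v'\|^2}2-\frac14\phi(\|v-v'\|),\qquad v,v'\in B(0,2).$$
*In a Hilbert space one may take $\phi(t)=t^2$.*

**Lemma 2.2** (Dvoretzky, Milman; see [13]) *Let $m\in\mathbb N$ and $\eta>0$, and let $|\cdot|$ be the Euclidean norm.*

(i) *For every infinite-dimensional Banach space $Z$ there is a linear map $J:\mathbb R^m\to Z$ with $|v|\le\|Jv\|\le(1+\eta)|v|$.*

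(ii) *For sufficiently large $n$, every $1$-Lipschitz real function on the unit sphere of $\mathbb R^n$ has oscillation at most $\eta$ on the unit sphere of some $m$-dimensional subspace.*

**Lemma 2.3** (See [14]) *If $Z_i$ are finitely many independent random variables with mean zero and $|Z_i|\le b_i$, then $\mathbb P(\sum Z_i>t)\le\exp(-t^2/(2\sum b_i^2))$ for $t>0$.*

The next lemma is a quantitative form of the estimates for the $S$-mapping in [4].

**Lemma 2.4** *Let $X$ be uniformly convex, $\mathcal P$ a control and $\varepsilon>0$. There is $\vartheta>0$ such that, in every run of every problem, $\|x_n-y_n\|\le\vartheta$ implies $\operatorname{res}(x_n)\le\varepsilon$. In a Hilbert space one may take $\vartheta=c\varepsilon^2$, with $c>0$ depending only on $\mathcal P$.*

*Proof* A nonspreading mapping $T$ satisfies
$$\sqrt2\|Tx-Tv\|\le\|Tx-v\|+\|x-Tv\|\le\|Tx-Tv\|+\|x-v\|+2\|v-Tv\|,$$
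and therefore
$$\|x-Tx\|\le4\|x-v\|+7\|v-Tv\|.\tag{2.2}$$

Choose $\kappa>0$ so that all of $\alpha_n,\beta_n,\gamma_n\delta_n^i,\alpha_1^j,\alpha_2^j$ are at least $2\kappa$. Take $u\in\mathfrak F\cap B(x_1,1)$, and put $x=x_n$ and $\Delta(v)=\|x-u\|^2-\|v-u\|^2$. Then $\|x-u\|\le2$. The function $\Delta$ is concave, and it is nonnegative at $G_ix$, $U_jx$ and $T_jU_{j-1}x$. Concavity and Lemma 2.1 give
$$\begin{aligned}
\Delta(y_n)&\ge\kappa\Delta(Sx),&\Delta(y_n)&\ge\kappa\phi(\|x-G_ix\|),\\
\Delta(U_jx)&\ge\kappa\Delta(U_{j-1}x),&\Delta(U_jx)&\ge\kappa\phi(\|U_{j-1}x-T_jU_{j-1}x\|).
\end{aligned}$$
Let $t$ be the largest of the arguments of $\phi$ above. Then $\kappa^{N+1}\phi(t)\le\Delta(y_n)$. By induction $\|U_jx-x\|\le jt$, so (2.2) gives $\operatorname{res}(x)\le(4N+3)t$. Thus
$$\kappa^{N+1}\phi\Big(\frac{\operatorname{res}(x_n)}{4N+3}\Big)\le\|x_n-u\|^2-\|y_n-u\|^2\le4\|x_n-y_n\|,\tag{2.3}$$
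which proves both assertions. □

**Example 2.5** Suppose that $X$ is not uniformly convex. Then there is $\varepsilon>0$ for which we can find vectors $b_1,b_2$ of norm less than $1$, with $\|b_1-b_2\|\ge4\varepsilon$ and with $\lambda=\|b_1+b_2\|/2$ arbitrarily close to $1$. Take any control with $N=2$ and $\delta_n^i=1/2$, and set
$$C=\operatorname{span}\{b_1,b_2\},\quad T_i=I,\quad G_ix=\|x\|b_i,\quad x_1=\frac{b_1+b_2}{2\lambda}.$$
Then $\mathfrak F=\{0\}$, and $y_k$ lies on the segment from $x_k$ to $\lambda\|x_k\|x_1$.

We claim that every run satisfies $\|x_n\|\ge\lambda^{n-1}$. Suppose this holds up to index $n$. For $k\le n$,
$$\big\|\lambda\|x_k\|x_1-\lambda^nx_1\big\|=\lambda\|x_k\|-\lambda^n\le\|x_k-\lambda^nx_1\|.$$
Hence $\lambda^nx_1\in C_{n+1}$, so $\|x_{n+1}-x_1\|\le1-\lambda^n$, and the claim follows. Consequently
$$\operatorname{res}(x_n)\ge\tfrac12\|G_1x_n-G_2x_n\|\ge2\varepsilon\lambda^{n-1}.$$
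Letting $\lambda\to1$, we obtain $K_X(\mathcal P,2,\varepsilon)=\infty$.

**Example 2.6** Let $1<p<\infty$, $p\ne2$. Give $C=\mathbb R^d$ the norm $\|x\|^p=d^{-1}\sum_i|x^{(i)}|^p$, and take $T_i=G_i=0$ and $x_1=(1,\dots,1)$. We show that there is $c>0$, depending only on $p$, such that for every control and every run,
$$\operatorname{res}(x_n)=\|x_n\|\ge c\qquad\text{for all }n\le ce^{cd}.\tag{2.4}$$
For $p=2$ the same data give geometric convergence, at a rate independent of $d$.

All constants below are positive and depend only on $p$. Put $j(s)=|s|^{p-2}s$. Let $\xi_0$ take the values $1$ and $-2$ with probabilities in the ratio $2^{p-1}:1$. Then $\mathbb Ej(\xi_0)=0$ and $\mathbb E\xi_0\ne0$. A small nonzero multiple $\xi$ of $\xi_0$, of suitable sign, therefore satisfies
$$\mathbb Ej(\xi)=0,\qquad\mathbb E|1-\xi|^p<(1-c_0)^p$$
for some $c_0\in(0,1)$. Let $w\in\mathbb R^d$ have independent coordinates distributed as $\xi$. By Markov's inequality, $\mathbb P(\|w-x_1\|\le1-c_0)\ge c_1$.

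The function $|\cdot|^p$ is strictly convex and has positive second derivative at both values $s$ of $\xi$. Hence there are $L\ge1$ and $c_2$ such that, for both values,
$$|s-t|^p-|s|^p\ge\begin{cases}c_2t^2-p\,j(s)t,&|t|\le L,\\ c_2|t|^p,&|t|>L.\end{cases}$$
Fix $x$ with $\|x\|\ge c_0$ and put
$$Q=\sum_{|x^{(i)}|\le L}|x^{(i)}|^2+\sum_{|x^{(i)}|>L}|x^{(i)}|^p.$$
The coordinates of modulus greater than $c_0/2$ contribute at least $c_0^pd/2$ to $\sum|x^{(i)}|^p$, so $Q\ge c_3d$. If $\|w-x\|<\|w\|$, then
$$p\sum_{|x^{(i)}|\le L}j(w^{(i)})x^{(i)}>c_2Q.$$
By Lemma 2.3, this has probability at most $e^{-c_4Q}\le e^{-c_5d}$.

Now fix a run. Since $y_k\in[0,x_k]$, convexity of the norm gives $D(x_k,0)\subset D(x_k,y_k)$. Suppose that $\|x_k\|\ge c_0$ for $k\le n$ and that $ne^{-c_5d}<c_1$. Then some value of $w$ lies in $C_{n+1}\cap B(x_1,1-c_0)$, whence $\|x_{n+1}\|\ge c_0$. This proves (2.4).

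To treat an arbitrary uniformly convex space, we pass to a rotationally symmetric model. The following is a standard consequence of Lemma 2.2. Here $c_{00}=\bigcup_m\mathbb R^m$ carries the Euclidean norm and the standard basis $e_1,e_2,\dots$.

**Lemma 2.7** *Let $X$ be infinite-dimensional and uniformly convex, and let $E\subset X$ be a finite-dimensional subspace. There is a norm on $Y=E\oplus c_{00}$ with the following properties.*

(i) *The function $\|\cdot\|^2$ is strictly convex, and $\|a+v\|^2=g(a,|v|^2)$ for $a\in E$ and $v\in c_{00}$. Here $g$ is continuous, even in its first variable and strictly increasing in its second, and*
$$g(a,0)=\|a\|^2,\qquad g(a,s)\ge g(0,s)=s.$$

(ii) *On each $Y_m=E\oplus\mathbb R^m$, this norm is the limit, uniformly on bounded sets, of norms $\|\cdot\|_k$ for which $(Y_m,\|\cdot\|_k)$ is isometric to a subspace of $X$.*

*Proof* Let $Z$ be a closed complement of $E$. Apply Lemma 2.2(i) in $Z$. Then apply Lemma 2.2(ii) successively to the functions $v\mapsto\|a+tJv\|$, with $(a,t)$ in a finite net of $\{\|a\|\le1\}\times[0,1]$. We obtain linear maps $J_k:\mathbb R^k\to Z$ with $|v|\le\|J_kv\|\le(1+1/k)|v|$ and
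$$\Big|\|a+J_kv\|-\big\|a+|v|J_ke_1\big\|\Big|\le\frac1k\max\{\|a\|,|v|\}.$$
Along a subsequence, the functions $(a,t)\mapsto\|a+tJ_ke_1\|$ converge uniformly on bounded sets. So do the norms $\|a+v\|_k:=\|a+J_kv\|$ on each $Y_m$. Their limit depends only on $a$ and $|v|$, and it agrees with the given norms on $E$ and on $c_{00}$. It is a norm because the projection onto $E$ along $Z$ is bounded.

Lemma 2.1 passes to the limit and gives strict convexity. Thus $t\mapsto\|a+te_1\|^2$ is even and strictly convex, hence strictly increasing for $t\ge0$. Finally, $\|a+v\|=\|a-v\|=\|-a+v\|$, which gives evenness in $a$ and $\|a+v\|\ge|v|$. □

For $z=a+v\in Y$, let $z^{(k)}$ be the $k$th coordinate of $v$, so that $|z^{(k)}|\le\|z\|$. Put
$$Y'=\{z\in Y:z^{(1)}=z^{(2)}=0\}.$$
A *code* is a finite family $f_1,\dots,f_M$ of unit vectors in $\operatorname{span}\{e_k:k\ge6\}$ with $\langle f_i,f_j\rangle\le1/4$ for $i\ne j$. A convex combination $f=\sum\lambda_jf_j$ satisfies $|f|^2\le\frac14+\frac34\max_j\lambda_j$ and $|f-f_j|\le2(1-\lambda_j)$. Hence
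$$\min_j|f-f_j|\le3(1-|f|^2).\tag{2.5}$$

The following lemma is the geometric core of the lower bound. Its essential feature is that $\eta$ does not depend on the code.

**Lemma 2.8** *In Lemma 2.7, suppose that $E$ is not an inner product space. Then there are $x,y\in Y_5$, $q,u_0\in Y_5\cap Y'$ and $r>0$ with*
$$(x^{(1)},x^{(2)})=(y^{(1)},y^{(2)})=(-1,-5),\qquad u_0\in D^\circ(x,y),$$
*and with the following property. For every $\sigma>0$ there is $\eta\in(0,\sigma]$ such that every code $f_1,\dots,f_M$ admits points $w_j\in Y'\cap(Y_5+\mathbb Rf_j)$ satisfying:*

(a) *$w_j\in D^\circ(x,y)$ and $\|w_j-q-rf_j\|\le\sigma$;*

(b) *if $z\in\operatorname{co}(\{w_1,\dots,w_M\}\cup B(u_0,\eta))$ and*
$$\|z-y\|\le\|z-x\|\le\max_j\|w_j-x\|,$$
*then $\|z-q-rf_j\|\le\sigma$ for some $j$.*

*Proof* It suffices to make $(x^{(1)},x^{(2)})$ and $(y^{(1)},y^{(2)})$ equal and nonzero. We may then dilate the configuration and rotate the $(e_1,e_2)$-plane. There are two cases.

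*Case 1: for some $a\in E$, the function $\omega(s)=g(a,s)-s$ is not constant.*

Choose $0<s_0<s_1$ with $\omega(s_0)\ne\omega(s_1)$. A real function of one variable has only countably many local extreme values. We can thus choose $t$ so that $t-s_0$ lies strictly between $\omega(s_0)$ and $\omega(s_1)$ and is not a local extreme value of $\omega$. Since $\omega\ge0$, we have $t>0$. Label the pairs $(a,s_0)$ and $(0,t)$ as $(a_x,s_x)$ and $(a_y,s_y)$, in the order for which
$$\chi(s):=g(a_y,s_y+s)-g(a_x,s_x+s)=\pm\big(\omega(s_0+s)+s_0-t\big)$$
satisfies $\chi(0)>0>\chi(s_1-s_0)$. Let $r^2$ be the first zero of $\chi$. By the choice of $t$, the function $\chi$ takes negative values arbitrarily close to $r^2$ on the right.

Choose $b_1,b_3,b_4>0$ with $b_1^2+b_4^2=s_x$ and $b_1^2+b_3^2=s_y$, and put
$$x=a_x+b_1e_1+b_4e_4,\qquad y=a_y+b_1e_1-b_3e_3,\qquad q=0.$$
For $v\in c_{00}$ with $v^{(1)}=v^{(4)}=0$,
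$$\|v-x\|^2=g(a_x,s_x+|v|^2),\qquad\|v-y\|^2=g(a_y,s_y+|v|^2+2b_3v^{(3)}).\tag{2.6}$$
Thus $u_0=\xi e_3+\sqrt{s_1-s_0}\,e_5$ lies in $D^\circ(x,y)$ for some small $\xi>0$, which we fix. Given $\eta\in(0,\sigma]$, choose $r'\in(r,r+\eta]$ with $\chi(r'^2)<0$, and set $w_j=r'f_j$. Then (a) holds.

Let $z$ be as in (b). It is within $\eta$ of a point $v=(1-\mu)rf+\mu u_0$, with $\mu\in[0,1]$ and $f\in\operatorname{co}\{f_j\}$. Hence
$$\|v-y\|\le\|v-x\|+2\eta,\qquad\|v-x\|\le g(a_x,s_x+r^2)^{1/2}+2\eta.\tag{2.7}$$
By (2.6), both distances are continuous functions of $(\mu,|f|)\in[0,1]^2$, and these functions do not depend on the code.

Consider (2.7) with $\eta=0$. The second inequality gives $|v|\le r$, so $\chi(|v|^2)\ge0$. The first then forces $v^{(3)}=\mu\xi=0$ and $|v|=r$. Thus the only solution is $(\mu,|f|)=(0,1)$. By compactness, all solutions of (2.7) approach $(0,1)$ as $\eta\to0$. By (2.5),
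$$\min_j\|z-rf_j\|\le\eta+\mu(r+\|u_0\|)+3r(1-|f|^2),$$
so (b) holds for a small $\eta$ independent of the code.

*Case 2: $g(a,s)=\|a\|^2+s$ for all $a$ and $s$.*

The parallelogram law fails for some $a,h\in E$. Replacing $(a,h)$ by $(a+h,a-h)$ if necessary, we have $\|a+h\|^2+\|a-h\|^2<2\|a\|^2+2\|h\|^2$. Thus the locally Lipschitz function
$$\psi(\tau)=\tfrac12\big(\|a+\tau h\|^2-\tau^2\|h\|^2+1\big)$$
is not convex. Let $\psi'$ be its right derivative. Since $\psi'(\tau)+\tau\|h\|^2$ is nondecreasing, $\psi''$ exists almost everywhere, and $\psi'(t)-\psi'(s)\ge\int_s^t\psi''$ for $s<t$. Hence $\psi''$ is negative at some point. Moving $a$ along the line $a+\mathbb Rh$ translates $\psi$ and adds an affine function, so we may assume that this point is $0$. Then, for some $k>0$,
$$\psi(\tau)=\psi(0)+\psi'(0)\tau-k\tau^2+\varrho(\tau),\qquad\varrho(0)=0,\quad\varrho'(\tau)=o(\tau).\tag{2.8}$$

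Put $x=e_1$, $y=-a+e_1+e_3$, $q=\psi(0)e_3$ and $r=1$. The function $\Phi(z)=\frac12(\|z-y\|^2-\|z-x\|^2)$ satisfies
$$\Phi(\tau h+v)=\psi(\tau)-v^{(3)},\qquad v\in c_{00}.$$
By (2.8), there are $\tau_*>0$ and $\xi_*$ with $\psi(\tau_*)<\xi_*<\psi(0)+\psi'(0)\tau_*$. Put
$$3c=\psi(0)+\psi'(0)\tau_*-\xi_*>0,\qquad u_0=\tau_*h+\xi_*e_3+Le_4,$$
where $L$ is chosen below. Then $u_0\in D^\circ(x,y)$.

For $w=\tau h+v$, the derivative of $\mu\mapsto\Phi((1-\mu)w+\mu u_0)$ is, almost everywhere,
$$\psi'\big((1-\mu)\tau+\mu\tau_*\big)(\tau_*-\tau)-\xi_*+v^{(3)}.$$
Since $\psi'$ is continuous at $0$, there is $\mu_0\in(0,1)$, independent of $L$, such that
$$\Phi((1-\mu)w+\mu u_0)\ge\Phi(w)+2c\mu\tag{2.9}$$
whenever $|\tau|\le\mu_0$, $|v^{(3)}-\psi(0)|\le\mu_0$ and $0\le\mu\le\mu_0$. Set $L=1+(\|q-x\|+2)/\mu_0$. Let $\Lambda>0$ be a Lipschitz constant of $\Phi$ on $\operatorname{co}(B(q,2)\cup B(u_0,1))$, and take $\eta=\min\{\sigma,1,c/\Lambda\}$.

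Given a code, define
$$\tau_j=2^{-j}\tau_0,\qquad w_j=\tau_jh+(\psi(\tau_j)+\nu)e_3+f_j.$$
Here $\tau_0,\nu>0$ are so small that $\|w_j-q-f_j\|\le\min\{\sigma/2,\mu_0\}$ for all $j$, and $|\varrho'(\tau)|\le k\tau/10$ on $(0,\tau_0]$. Since $\Phi(w_j)=-\nu$, (a) holds.

We claim that the function
$$\Psi(\lambda)=\psi\Big(\sum\lambda_j\tau_j\Big)-\sum\lambda_j\psi(\tau_j)$$
is nonnegative on the probability simplex and vanishes only at its vertices. Consider an interval $[t,2t]\subset(0,\tau_0]$. On it, $-k\tau^2$ exceeds its chord by
$$k(\tau-t)(2t-\tau)\ge\tfrac12kt\min\{\tau-t,2t-\tau\},$$
whereas $\varrho$ differs from its chord by at most $\frac25kt\min\{\tau-t,2t-\tau\}$. So $\psi$ lies strictly above its chord on $(t,2t)$. The slope of this chord is within $kt/5$ of $\psi'(0)-3kt$. Thus the piecewise linear interpolant of $\psi$ at the nodes $\tau_j$ has strictly decreasing slopes, and it lies strictly below $\psi$ between nodes. Jensen's inequality for this interpolant proves the claim.

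Let $z$ be as in (b), and write $z=(1-\mu)\sum\lambda_jw_j+\mu u'$ with $u'\in B(u_0,\eta)$. The fourth coordinate gives
$$\mu(L-1)\le\|z-x\|\le\|q-x\|+2,$$
so $\mu\le\mu_0$. By (2.9) and the choice of $\eta$,
$$0\ge\Phi(z)\ge\Psi(\lambda)-\nu+c\mu.$$
We may still decrease $\nu$, depending on the code. For small $\nu$, the last inequality and compactness force $\mu$ to be close to $0$ and $\lambda$ to be close to a vertex. Then $z$ is within $\sigma/2$ of some $w_j$, and (b) follows. □

## 3 Main result

**Theorem 3.1** *Let $X$ be an infinite-dimensional real Banach space.*

(i) *If $X$ is a Hilbert space, then for every control $\mathcal P$ there is a constant $A$ such that $K_X(\mathcal P,d,\varepsilon)\le1+A\varepsilon^{-4}$ for all $d\geq1$ and $\varepsilon>0$.*

(ii) *If $X$ is uniformly convex, then for every control $\mathcal P$ and every $\varepsilon>0$ there is a constant $A$ such that $K_X(\mathcal P,d,\varepsilon)\le A^d$ for all $d\ge1$. Every run on a finite-dimensional set $C$ converges to the point of $\mathfrak F$ nearest to $x_1$.*

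(iii) *If $X$ is uniformly convex and is not a Hilbert space, then there are a control $\mathcal P$ with $N=4$ and a number $\varepsilon>0$, both depending only on $X$, such that*
$$K_X(\mathcal P,d,\varepsilon)\ge e^{(d-7)/32}\qquad\text{for all }d\ge8.$$

(iv) *If $X$ is not uniformly convex, then there is $\varepsilon>0$ such that $K_X(\mathcal P,2,\varepsilon)=\infty$ for every control with $N=2$ and $\delta_n^i=1/2$.*

*In the problems proving* (iii) *and* (iv)*, each $T_i$ is the identity and each $G_i$ is a strict contraction. The lower bounds hold for every choice of nearest points.*

*Proof* Part (iv) is Example 2.5.

We next prove the upper bounds. Let $\vartheta$ be given by Lemma 2.4. In a Hilbert space the sets $C_n$ are convex, and as in [4],
$$\|x_{n+1}-x_n\|^2\le\|x_{n+1}-x_1\|^2-\|x_n-x_1\|^2.$$
By (2.1), $\sum_n\|x_n-y_n\|^2\le4$. So at most $4/\vartheta^2$ indices satisfy $\|x_n-y_n\|>\vartheta$, which proves (i).

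In the setting of (ii), (2.1) shows that the points $x_n$ with $\|x_n-y_n\|>\vartheta$ are $\vartheta/2$-separated and lie in a $d$-dimensional unit ball. By comparison of volumes, there are at most $(1+4/\vartheta)^d$ of them. This gives the bound and shows that $\operatorname{res}(x_n)\to0$. By (2.2) and continuity of the $G_i$, every cluster point belongs to $\mathfrak F$. By (2.1), it is a point of $\mathfrak F$ nearest to $x_1$. Such a point is unique, because fixed point sets of quasi-nonexpansive self-mappings of closed convex sets in strictly convex spaces are convex [15]. This proves (ii).

We prove (iii) in four steps. Choose a plane $E\subset X$ in which the parallelogram law fails. Let $Y$ and $x,y,q,u_0,r$ be given by Lemmas 2.7 and 2.8. The first three steps take place in $Y$.

*Step 1. The first three iterates.* Put $b=(y-x)/2$ and $m=(x+y)/2+e_1+5e_2$. Both belong to $Y'$, and $b\ne0$. Define
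$$\begin{aligned}
\bar x_1&=x,&\bar y_1&=y,\\
\bar x_2&=m-e_1-5e_2,&\bar y_2&=m+e_1-5e_2,\\
\bar x_3&=m-5e_2,&\bar y_3&=m-3e_1-4e_2.
\end{aligned}$$
Then $\bar x_{n+1}=(\bar x_n+\bar y_n)/2$ for $n=1,2$. Write $D_n=D(\bar x_n,\bar y_n)$ and $D_n^\circ=D^\circ(\bar x_n,\bar y_n)$. Strict monotonicity of $g$ gives
$$D_2=\{z:z^{(1)}\ge0\},\qquad D_3=\{z:z^{(2)}\ge3z^{(1)}\},\tag{3.1}$$
and $D_2^\circ,D_3^\circ$ are given by the corresponding strict inequalities.

Write a point $z\in D_1$ as $z=\bar x_2+z'+v$, with $z'\in Y'$ and $v\in\operatorname{span}\{e_1,e_2\}$. By symmetry of the norm,
$$\|z-x\|=\|b+z'+v\|\ge\|z-y\|=\|b-z'+v\|.$$
Hence $\|z-x\|\ge\|b+v\|$, with equality only if $z'=0$. Moreover, $\|b+v\|$ increases strictly with $|v|$. It follows that
$$\bar x_2\text{ and }\bar x_3\text{ are the unique points nearest to }x\text{ in }D_1\text{ and }D_1\cap D_2,\text{ respectively.}\tag{3.2}$$
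For fixed $v\in\operatorname{span}\{e_1,e_2\}$, the function $s\mapsto\|sb+v\|^2$ is even and strictly convex. Therefore, for $0<s\le1/3$,
$$\bar x_2+sb\in D_1^\circ,\qquad\bar x_3+s(b+e_1)\in D_1^\circ\cap D_2^\circ.\tag{3.3}$$
These points lie in $\operatorname{co}\{\bar x_1,\bar y_1,\bar y_2\}$, since $\bar x_3+(b+e_1)/3=(\bar y_1+2\bar y_2)/3$.

*Step 2. The control and the problem.* We choose all constants before choosing $d$. For a unit vector $f\in\operatorname{span}\{e_k:k\ge6\}$, the number
$$\Gamma=\|q+rf-u_0\|-\|q-u_0\|$$
is positive and independent of $f$. Put $\sigma=\min\{r,\Gamma\}/40$, and take $\eta\le\sigma$ from Lemma 2.8. The set
$$V=\operatorname{co}\Big(\{x\}\cup\bigcup_{i=1}^3B(\bar y_i,1)\Big)$$
is bounded, and $v^{(2)}\le-3$ for all $v\in V$.

Put $u=u_0+t(e_1+4e_2)$ with $t>0$. If a convex combination $(1-\lambda)u+\lambda v$, with $v\in V$, has nonnegative second coordinate, then $\lambda\le4t/3$. We can therefore fix $t$ so small that
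$$u\in D_1^\circ\cap D_2^\circ\cap D_3^\circ,\qquad\operatorname{co}(\{u\}\cup V)\cap\{z:z^{(2)}\ge0\}\subset B(u_0,\eta).\tag{3.4}$$
In particular, $\|u-u_0\|\le\sigma$. Define
$$R_i=\|\bar x_i-u\|\quad(i\le3),\qquad R_4=\|q-u_0\|+\Gamma/2,\qquad\lambda_i(z)=\min\{1,\|z-u\|/R_i\}.$$

For small $\theta>0$, consider the control with $N=4$, all triples equal to $(\frac13,\frac13,\frac13)$, and
$$\alpha_n=\beta_n=\theta,\qquad\gamma_n=1-2\theta,\qquad\delta_n^i=\begin{cases}1-3\theta,&i=\min\{n,4\},\\ \theta,&\text{otherwise.}\end{cases}$$
Given $c_4\in B(q,\sigma)$, consider the following linear system for $c_1,c_2,c_3$:
$$\bar y_n-u=2\theta(\bar x_n-u)+(1-2\theta)\sum_{i=1}^4\delta_n^i\lambda_i(\bar x_n)(c_i-u),\qquad n=1,2,3.\tag{3.5}$$
Since $\lambda_n(\bar x_n)=1$, its scalar $3\times3$ matrix tends to the identity as $\theta\to0$. For small $\theta$ it has a unique solution, and $c_i\to\bar y_i$ uniformly in $c_4$. By (3.4), $\|\bar y_i-u\|<R_i$. Fix $\theta$ so small that, for all $c_4\in B(q,\sigma)$,
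$$c_i\in B(\bar y_i,1),\qquad\|c_i-u\|<R_i\qquad(i=1,2,3),$$
and also
$$5\theta\operatorname{diam}\big(V\cup\{u\}\cup B(q,r+\sigma)\big)\le\sigma.\tag{3.6}$$
This fixes the control $\mathcal P$.

Now let $d\ge8$. Among the vectors $(d-7)^{-1/2}\sum_{k=6}^{d-2}\pm e_k$, choose a maximal code $f_1,\dots,f_M$ with $f_2=-f_1$. By maximality, each of these sign vectors has inner product greater than $1/4$ with some $f_j$. Lemma 2.3 gives
$$M\ge e^{(d-7)/32}.\tag{3.7}$$
Take the points $w_j$ from Lemma 2.8. Put $c_4=(w_1+w_2)/2\in B(q,\sigma)$, and determine $c_1,c_2,c_3$ by (3.5). Define
$$\begin{gathered}
C=\operatorname{co}\{x,u,c_1,c_2,c_3,w_1,\dots,w_M\},\qquad x_1=x,\\
T_i=I,\qquad G_iz=u+\lambda_i(z)(c_i-u).
\end{gathered}$$
The polytope $C$ lies in $Y_{d-2}$, which has dimension $d$. Each $G_i$ maps $C$ into $[u,c_i]\subset C$ and has Lipschitz constant at most $\|c_i-u\|/R_i<1$. For $i=4$ this follows from $\|c_4-u\|\le\|q-u_0\|+2\sigma$. Hence $\mathfrak F=\{u\}$.

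Since $S=I$, equation (3.5) says that, for $n\le3$, the first line of (1.1) sends $\bar x_n$ to $\bar y_n$. By induction, all the points $\bar x_n,\bar y_n$ belong to $C$. Since $w_j^{(2)}=0$, (3.1) and (3.4) give
$$C\cap D_2\cap D_3\subset\operatorname{co}\big(\{w_1,\dots,w_M\}\cup B(u_0,\eta)\big).\tag{3.8}$$

*Step 3. The lower bound in the model.* To allow passage to the limit later, we treat sequences slightly more general than runs. Let $x_1=x,x_2,\dots,x_M\in C$, and define $y_n$ by the first line of (1.1). Suppose that, for $2\le n\le M$,
$$x_n\in\bigcap_{l<n}D(x_l,y_l),\qquad\|x_n-x\|\le\|z-x\|\ \text{ for all }z\in C\cap\bigcap_{l<n}D^\circ(x_l,y_l).\tag{3.9}$$
By (3.2) and (3.3), $x_n=\bar x_n$ and $y_n=\bar y_n$ for $n\le3$. We prove by induction that for $4\le n\le M$ there is an index $j(n)$ with
$$\|x_n-q-rf_{j(n)}\|\le\sigma.\tag{3.10}$$

First we record what (3.10) implies at an index $l\ge4$. We have
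$$\|x_l-u\|\ge\|q-u_0\|+\Gamma-2\sigma>R_4,$$
so $G_4x_l=c_4$. This point has weight at least $1-5\theta$ in $y_l$, and (3.6) gives $\|y_l-q\|\le2\sigma$. Distinct code vectors are at distance at least $\sqrt{3/2}>6/5$. Hence, for $j\ne j(l)$,
$$\|w_j-y_l\|\le r+3\sigma<\tfrac65r-2\sigma\le\|w_j-x_l\|.\tag{3.11}$$

Now assume (3.10) at all indices $l$ with $4\le l<n$, and choose $j$ different from all the corresponding $j(l)$. By Lemma 2.8(a) and (3.11), $w_j\in D^\circ(x_l,y_l)$ for $l=1$ and for $4\le l<n$. For small $s>0$, the point $(1-s)w_j+su\in C$ remains in these open sets. By (3.1), it also lies in $D_2^\circ\cap D_3^\circ$. Letting $s\to0$ in (3.9), we obtain $\|x_n-x\|\le\|w_j-x\|$. Since $x_n\in C\cap D_1\cap D_2\cap D_3$, (3.8) and Lemma 2.8(b) give (3.10) at the index $n$.

It follows that $\|x_n-y_n\|\ge r-3\sigma$ for $4\le n\le M$. Therefore
$$\|x_n-y_n\|\ge\varepsilon_1:=\min\Big\{\frac r2,\ \min_{l\le3}\|\bar x_l-\bar y_l\|\Big\}>0,\qquad1\le n\le M.\tag{3.12}$$
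The number $\varepsilon_1$ does not depend on $d$.

*Step 4. Return to $X$.* Keep $d$, $C$ and the mappings fixed, and give $Y_{d-2}$ the norms $\|\cdot\|_k$ of Lemma 2.7(ii). For large $k$, the $G_i$ remain strict contractions and $\|x-u\|_k\le2\|x-u\|$. We claim that, for large $k$, every run in the norm $\|\cdot\|_k$ satisfies
$$\|x_n-y_n\|_k>\varepsilon_1/2,\qquad1\le n\le M.\tag{3.13}$$

Otherwise there are runs violating (3.13) for infinitely many $k$. Since $C$ is compact, we may assume that their first $M$ iterates converge and that the violation occurs at the same index. By continuity of the $G_i$, the corresponding points $y_n$ also converge, and the limits obey the first line of (1.1). The first condition in (3.9) passes to the limit. So does the second, because a point of $C$ satisfying the limiting inequalities strictly is a competitor for the nearest point for all large $k$. The limit thus satisfies (3.9) and violates (3.12), a contradiction.

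Fix such a large $k$, and identify $(Y_{d-2},\|\cdot\|_k)$ with a subspace of $X$. Since $S=I$, we have $\operatorname{res}(x_n)\ge\|x_n-y_n\|_k$. Dilation by the factor $1/(2\|x-u\|)$ gives a problem in the sense of Definition 2.2. All its runs satisfy
$$\operatorname{res}(x_n)>\varepsilon:=\frac{\varepsilon_1}{4\|x-u\|},\qquad1\le n\le M.$$
Neither $\varepsilon$ nor $\mathcal P$ depends on $d$, so (3.7) proves (iii). □

Parts (i), (iii) and (iv) of Theorem 3.1 give the following characterization.

**Corollary 3.2** *For an infinite-dimensional real Banach space $X$, the following are equivalent:*

(i) *$X$ is a Hilbert space;*

(ii) *$\sup_dK_X(\mathcal P,d,\varepsilon)<\infty$ for every control $\mathcal P$ and every $\varepsilon>0$;*

(iii) *$\liminf_{d\to\infty}d^{-1}\log K_X(\mathcal P,d,\varepsilon)=0$ for every control $\mathcal P$ and every $\varepsilon>0$.*

The space in Example 2.6 embeds isometrically in $\ell^p$ and in $L^p[0,1]$. Together with Theorem 3.1(ii), it gives a statement for all controls.

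**Corollary 3.3** *Let $X=\ell^p$ or $X=L^p[0,1]$, where $1<p<\infty$ and $p\ne2$. There is $c>0$, depending only on $p$, such that for every control $\mathcal P$ and every $\varepsilon\in(0,c)$ there is a constant $A$ with*
$$ce^{cd}\le K_X(\mathcal P,d,\varepsilon)\le A^d\qquad\text{for all }d\ge1.$$

**Remark 3.4** In uniformly convex spaces, the exponential cost is caused by the projection step. For the plain iteration $x_{n+1}=y_n$, the middle term of (2.3) telescopes, so any fixed residual is reached after a number of steps independent of the dimension.

**Remark 3.5** The control in Theorem 3.1(iii) depends on $X$, and its weights are constant only from the fourth step on. We have not determined whether constant weights, or a single mapping, give such a lower bound in every infinite-dimensional uniformly convex space that is not Hilbert.
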